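# ONE FINITE SEARCH SUFFICES: A SIMPLER PROOF THAT NUM* EQUALS TOTAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic identification by enumeration allows a learner to replace its space of hypotheses as observations arrive. Arnold et al. (2017) formalized this method for classes of total recursive functions as the learning type NUM\*. They proved that it coincides with TOTAL, learning in the limit with hypotheses that are total on data from the class, and hence exceeds the conventional type NUM. This paper derives both inclusions of their equality from one search through a finite list. The search needs only a stream of total programs of which at least one is correct, and it accepts argument–value pairs in any order. The separation from NUM is proved directly as well. The only result assumed is the s-m-n theorem, together with the elementary closure properties of partial recursive functions.

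## KEYWORDS

Inductive inference, identification by enumeration, dynamic spaces of hypotheses, total hypotheses.

## 1. MOTIVATION

A digital assistant that learns about its user cannot always know in advance which hypotheses it will need. For this reason, Arnold et al. (2017) let their assistant for data analysis generate new spaces of hypotheses during an interaction. Their main theorem measures what is gained:

$$\mathrm{NUM}\subsetneq \mathrm{NUM}^*=\mathrm{TOTAL}.$$

Their proof, the only one known to us, is short, but it has several separate parts. One construction turns each hypothesis of a learner into an enumeration of all its finite variations. A second performs an unbounded search in the current space. That search converges in two stages, first the space and then the position within it. In addition, TOTAL is defined for data in the standard order and is tacitly used for data in any order. The strict inclusion is taken from a known hierarchy.

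The aim of this paper is a complete proof with one construction and one argument about convergence.

## 2. ENUMERATION, TOTALITY, AND CONSISTENCY

The ingredients are classical. Choosing the first hypothesis that agrees with the data is the method of Gold (1967). Wiehagen (1991) and Kötzing (2014) study how far generalizations of that method reach.

For TOTAL and its place among other learning types, see Jantke and Beick (1981) and the survey by Zeugmann and Zilles (2008). The standard proof that TOTAL learners can be made consistent replaces a refuted hypothesis by some program agreeing with the data; Balbach (2020) gives a formalized version. We borrow this fallback. By itself, it could replace the finite variations in the original proof, but the second construction and the change of order would remain.

The closest precedent for our argument concerns Popperian learners, whose hypotheses are total on *all* inputs. Pooling all hypotheses of such a learner gives a single enumeration, so these learners reach only NUM (Case and Smith, 1983; Case, Jain and Ngo Manguelle, 1994). Berger et al. (2020) make a corresponding observation for languages. We pool only the hypotheses produced along *one target function*. This yields an enumeration that depends on the target and can be computed piece by piece from its data.

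The separating class in Proposition 3 is a folklore variant of the self-describing functions of Blum and Blum (1975). We claim none of these devices as new, and the search in Proposition 2 may well be folklore too. The contribution is to reduce the whole equality to that search.

## 3. UNIQUE SELLING PROPOSITION

Two questions guide the proof.

*Question 1: What do a TOTAL learner and a generator of spaces have in common?* Along the graph of a target, each supplies a stream of total programs, and at least one program in the stream is correct.

*Question 2: Is this property alone enough for both kinds of learning?* It is. Take the first program in the available part of the stream that agrees with the data. If there is none, take a lookup table.

For a fixed target, the stream never changes, whatever the order of presentation. Only the available part grows. Consequently, there are no finite variations to enumerate, no unbounded search to justify, and no change of space to wait for. Arbitrary orders need no separate treatment.

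## 4. THE LEARNING POWER OF DYNAMIC IDENTIFICATION BY ENUMERATION

### 4.1 Notions and Notations

Let $\mathbb P^1$ and $\mathbb R^1$ be the sets of unary partial recursive and total recursive functions, and fix an acceptable numbering $\varphi$. Finite sequences are identified with their codes. A program $e$ is *total* if $\varphi_e\in\mathbb R^1$, and *correct for $f$* if $\varphi_e=f$.

An *ordering* is a sequence $\chi=x_0,x_1,\dots$ of natural numbers in which every natural number occurs, possibly with repetitions. The *samples* of $f\in\mathbb R^1$ are the sequences

$$f_\chi[n]=\big((x_0,f(x_0)),\dots,(x_n,f(x_n))\big).$$

For the standard ordering $0,1,2,\dots$ we write $f[n]$. Arnold et al. display only the values. As usual for arbitrary orderings, the arguments are understood to be part of the data. A program $e$ *fits* a sample $\sigma$ if $\varphi_e(x)=y$ for every pair $(x,y)$ in $\sigma$. When $e$ is total, running it decides whether it fits.

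A total program $i$ enumerates the *space* $C_i=\{\varphi_{\varphi_i(j)}: j\in\mathbb N\}$. A class $C\subseteq\mathbb R^1$ is in NUM if $C\subseteq C_i\subseteq\mathbb R^1$ for some total program $i$.

A class $C\subseteq\mathbb R^1$ is in TOTAL if there is a learner $L\in\mathbb P^1$ such that, for every $f\in C$, all values $L(f[n])$ are defined and are total programs, and all but finitely many of them equal one program correct for $f$. It is in $\mathrm{TOTAL}^{\mathrm{arb}}$ if one learner does this on the samples $f_\chi[n]$ for every ordering $\chi$. Nothing is required on other inputs. Clearly $\mathrm{TOTAL}^{\mathrm{arb}}\subseteq\mathrm{TOTAL}$.

### 4.2 Basic Results

The s-m-n theorem says that for every binary partial recursive function $\psi$ there is an $s\in\mathbb R^1$ with $\varphi_{s(a)}(x)=\psi(a,x)$ for all $a,x$ (Rogers, 1967). It provides two functions $t,c\in\mathbb R^1$:

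- The program $t(\sigma)$ looks its argument up in $\sigma$, and returns $0$ if the argument is absent. It is total and fits the sample $\sigma$.
- The program $c(e)$ computes the constant function with value $e$. Thus $C_{c(e)}=\{\varphi_e\}$.

We also use Cantor's pairing bijection $\langle n,j\rangle=\tfrac12(n+j)(n+j+1)+j$, which satisfies $\langle n,j\rangle\ge n$.

### 4.3 Dynamic Identification by Enumeration

Following Arnold et al. (2017), a class $C\subseteq\mathbb R^1$ is in NUM\* if there is a *generator* $\gamma\in\mathbb P^1$ with the following properties for every $f\in C$ and every ordering $\chi$. Write $i_n=\gamma(f_\chi[n])$.

- **(I) Operational appropriateness.** Every $i_n$ is defined and is a total program. All programs $\varphi_{i_n}(j)$ are total, and one of them fits $f_\chi[n]$.
- **(II) Conversational appropriateness.** There is an $m$ with $i_n=i_m$ for all $n\ge m$.
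- **(III) Semantic appropriateness.** For this $m$, we have $f\in C_{i_m}$.

Call $G\in\mathbb P^1$ a *guesser* for $C$ if, for every $f\in C$, the values

$$G(f[0]),\ G(f[1]),\ G(f[2]),\ \dots$$

are all defined, all are total programs, and at least one is correct for $f$. A guesser need not converge.

### 4.4 Main Result

**Proposition 1:** Every class in TOTAL or in NUM\* has a guesser.

*Proof:* A TOTAL learner is already a guesser. Given a generator $\gamma$, put

$$G\big(f[\langle n,j\rangle]\big)=\varphi_{\gamma(f[n])}(j).$$

This defines a partial recursive function, since the input determines $n$ and $j$ and has $f[n]$ as an initial segment. For $f$ in the class, all guesses are defined and total by (I), and one is correct by (III). □

**Proposition 2:** Every class $C\subseteq\mathbb R^1$ with a guesser is in both $\mathrm{TOTAL}^{\mathrm{arb}}$ and NUM\*.

*Proof:* Let $G$ be a guesser for $C$. Given a sample $\sigma$ of a function $f$, let $r$ be the least number that is not an argument in $\sigma$. The segments $f[0],\dots,f[r-1]$ can be read off $\sigma$. Let $L(\sigma)$ be the first program that fits $\sigma$ in the finite list

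$$G(f[0]),\ \dots,\ G(f[r-1]),\ t(\sigma).$$

Testing the entries in turn computes $L\in\mathbb P^1$. For $f\in C$, every entry is a total program and the last one fits. Hence $L(\sigma)$ is defined, is total, and fits $\sigma$.

Fix $f\in C$, and let $k$ be least such that $G(f[k])$ is correct for $f$. For each of the $k$ earlier guesses, choose an argument at which it differs from $f$. Under any ordering, all but finitely many samples contain these arguments as well as $0,\dots,k$. On each such sample, $G(f[k])$ is in the list and is the first entry that fits. So $L$ converges to this correct program, and $C\in\mathrm{TOTAL}^{\mathrm{arb}}$.

Finally, put $\gamma(\sigma)=c(L(\sigma))$. This enumerates the single program $L(\sigma)$. Condition (I) holds because that program is total and fits $\sigma$. Conditions (II) and (III) hold because $L$ converges to a correct program. □

Together, the two propositions give $\mathrm{NUM}^*=\mathrm{TOTAL}=\mathrm{TOTAL}^{\mathrm{arb}}$. It remains to compare these types with conventional enumeration.

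**Proposition 3:** $\mathrm{NUM}\subsetneq\mathrm{NUM}^*$.

*Proof:* If $i$ is total and $C\subseteq C_i\subseteq\mathbb R^1$, then $G(f[k])=\varphi_i(k)$ is a guesser for $C$. Proposition 2 gives the inclusion.

By s-m-n, take $p\in\mathbb R^1$ with $\varphi_{p(e)}(0)=e$ and $\varphi_{p(e)}(x+1)=\varphi_e(x)$. The class $D=\{\varphi_{p(e)}: e\text{ is total}\}$ has the guesser $G(f[k])=p(f(0))$, so it is in NUM\*.

Suppose that $D\subseteq\{\varphi_{g(j)}:j\in\mathbb N\}\subseteq\mathbb R^1$ for some $g\in\mathbb R^1$. Then $x\mapsto\varphi_{g(x)}(x+1)+1$ has a total program $e$, and $\varphi_{p(e)}=\varphi_{g(j)}$ for some $j$. This gives the contradiction

$$\varphi_e(j)=\varphi_{g(j)}(j+1)+1=\varphi_{p(e)}(j+1)+1=\varphi_e(j)+1.\qquad\square$$

We have proved the main theorem of Arnold et al. (2017), under either convention for the order of data in TOTAL.

**Theorem:** $\mathrm{NUM}\subsetneq\mathrm{NUM}^*=\mathrm{TOTAL}=\mathrm{TOTAL}^{\mathrm{arb}}$.

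The other relations in their hierarchy diagram are earlier results on learning types. Those about TOTAL transfer to NUM\* through this equality and are not reproved here.

## 5. CONCLUSION

Learning with total hypotheses and dynamic identification by enumeration both amount to guessing total programs and being right at least once. One finite search converts such guesses into a learner and a generator at the same time.

The proof also shows which parts of the definition affect learning power. By Proposition 2, every class in NUM\* has a generator whose spaces, on data from the class, have just one element. Proposition 1 uses neither the convergence of the generator nor the fitting clause of (I). Both can therefore be dropped without enlarging NUM\*, provided (III) is read as saying that some generated space contains the target. These observations concern which classes are learnable. Large and stable spaces may still be valuable in an assistant's dialogue with its user.
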